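# Score Estimation Bias and Uncertainty at Every Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for rare events are usually trained after discarding part of the majority class, so their scores deviate from the positivity rate at test time. Arora et al. (2023) studied this estimation bias in a Bayesian model. They found its formula and its trend in uncertainty only when no data is discarded, in which case the trend is monotone. We determine both for every sampling rate. The bias is the expectation of an explicit quadratic in a single random shrinkage factor. Under undersampling it therefore rises with uncertainty, falls, or falls and then rises, and we give necessary and sufficient conditions for each case. With weak model priors, the non-monotone case occurs however mild the undersampling is. It follows that optimal score–uncertainty decision boundaries are monotone or valley-shaped. For any number of classes sampled at $D\ge2$ distinct rates, we show that the bias at a fixed score takes each value at most $2D-1$ times, and that this bound is sharp.

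## 1 Introduction

In screening and fraud prevention, positive instances are rare and false alarms are costly. A decision rule should therefore rank inputs by their chance of being positive at deployment. The usual practice is to undersample the negatives, train a model, and threshold its score after a monotone correction.

This practice treats all inputs with the same score alike, however much evidence supports the score. Arora et al. (2023) showed that the *estimation bias*, the score minus the expected test positivity, varies with that evidence, and they proposed thresholds that depend on uncertainty. Their Theorem 3.1 gives the bias explicitly when the undersampling factor is $\tau=1$. For $\tau\ne1$, the setting that motivates their work, it identifies the posterior distribution, and the behavior of its mean is examined by simulation.

We address three questions:

**RQ1:** How does the bias depend on uncertainty when $\tau\neq1$?
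**RQ2:** Which shapes can an optimal 2-D decision boundary have?
**RQ3:** What changes when there are more than two classes?

Without undersampling, the posterior mean moves linearly from the data toward the prior as a shrinkage weight grows. We find that undersampling adds exactly one quadratic term to this relation. The new term can reverse the trend, but only once.

**Contributions.**

1. We prove an exact bias formula for all $\tau>0$, which reduces to that of Arora et al. at $\tau=1$. From it we classify the trend in uncertainty for every score and all prior parameters (Theorem 3.2).
2. We determine the possible shapes of the optimal decision boundary (Theorem 4.1).
3. We extend the analysis to multi-class classification, which Arora et al. list as future work, and obtain sharp bounds on the oscillation of the bias (Theorem 5.1).

## 2 Related Work

**Correction for Undersampling.** The standard correction divides the predicted odds by $\tau$ (Elkan, 2001; Saerens et al., 2002; Dal Pozzolo et al., 2015). Le Folgoc et al. (2021) give a Bayesian treatment of label-dependent sampling. The closest work is Arora et al. (2023), whose model we use unchanged. We know of no earlier determination of the trend in uncertainty for $\tau\ne1$.

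**Hypergeometric Posteriors.** The posterior below is a Gauss hypergeometric distribution (Armero and Bayarri, 1994). Its multi-class moments are ratios of Carlson's functions, whose reduction to one-dimensional integrals is classical (Carlson, 1977; see Dickey et al., 1987, for statistical uses). That reduction is our first step. Segura (2024) surveys algebraic bounds for ratios of contiguous hypergeometric functions, and our auxiliary Proposition 3.3 is in that tradition.

**Unimodality of Ratios.** We count sign changes by the variation-diminishing method of Karlin (1968). Karp et al. (2024) use it to show that ratios of integral transforms preserve unimodality, and they separate the cases by endpoint derivatives. Derbazi (2026) develops covariance sign rules for such ratios. These methods need a suitable integrand. Our contribution is a representation of the bias whose integrand is a quadratic that does not depend on the evidence.

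## 3 Estimation Bias and Uncertainty under Differential Sampling

**Notation.** The true prior has parameters $a_1,a_0>0$ with sum $A$. The model prior has parameters $b_1,b_0\ge0$ with sum $B$. (These are $\beta^T_c$ and $\beta^P_c$ in Arora et al.) An input has real pseudo-counts $k_1,k_0\ge0$ and *evidence* $n=k_1+k_0$.

### 3.1 Background: The Generative Model

The true positivity of an input is $r\sim\mathrm{Beta}(a_1,a_0)$, and test labels are Bernoulli$(r)$. Negatives enter the training set at relative rate $1/\tau$, so a training label is positive with probability
$$q(r)=\frac{\tau r}{1+(\tau-1)r}.$$
A Posterior Network (Charpentier et al., 2020) outputs the score $s=(k_1+b_1)/(n+B)$. Taking $B=0$ makes $s$ the train positivity. Let $m(s,n)$ be the expected test positivity given the score and the evidence, and put $\mathrm{Bias}(s,n)=s-m(s,n)$.

**Theorem 3.1 (Arora et al., 2023).** *The quantity $m(s,n)$ is the mean of the density*
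$$Q(r)\propto r^{a_1-1}(1-r)^{a_0-1}\,q(r)^{k_1}(1-q(r))^{k_0}. \tag{1}$$
*If $\tau=1$, then $\mathrm{Bias}(s,n)=\big((A-B)s-a_1+b_1\big)/(A+n)$.*

As in that paper, (1) also defines $m$ for non-integer counts. A score $s\in(0,1)$ corresponds to positive counts exactly when
$$n>n_0(s):=\max\{b_1/s,\ b_0/(1-s)\}-B .$$
Note that $n_0(s)\ge0$. All trends below refer to this range of $n$.

We measure **uncertainty** by $1/n$, which is proportional to the parameter $\gamma=B/n$ of Arora et al. If $b_1,b_0\ge1$, the entropy of the network's output orders inputs of equal score in the same way (Appendix A.3).

### 3.2 Analysis for an Arbitrary Sampling Rate

Put $p=s+\tau(1-s)$ and $h=s/p$. Then $h=q^{-1}(s)$ is the score after the standard correction. Define
$$\Delta(s)=(A+1)h-(B+1)s-a_1+b_1,$$
$$J(s)=\mathrm{Cov}\big(r,\ s\log q(r)+(1-s)\log(1-q(r))\big),$$
where the covariance is taken under (1) at score $s$ and evidence $n_0(s)$. The next theorem is our main result (proof in Appendix A).

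**Theorem 3.2.** *Let $s\in(0,1)$.*

*(a) For every $\tau>0$ and $n>n_0(s)$,*
$$\boxed{\ \mathrm{Bias}(s,n)=(s-h)+\frac{\Delta(s)\,E[X]+(s-h)\,E[X^2]}{A}\ } \tag{2}$$
*where $X=U/(U+p)$ and $U>0$ has density proportional to*
$$u^{A-1}(u+\tau)^{-(a_1+k_1)}(u+1)^{-(a_0+k_0)}.$$
*At a fixed score, $X$ increases stochastically with uncertainty, and as $n\to\infty$,*
$$\mathrm{Bias}(s,n)=s-h+\frac{\tau\Delta(s)}{p^2n}+o(1/n).$$

*(b) Let $\tau>1$. Exactly one of the following holds.*

- *(i) $\Delta(s)\ge0$, and the bias strictly increases with uncertainty.*
- *(ii) $\Delta(s)<0<J(s)$, and as uncertainty grows the bias strictly decreases to a unique minimum and then strictly increases.*
- *(iii) $J(s)\le0$, and the bias strictly decreases with uncertainty.*

*For $\tau<1$ the same statement holds with $\mathrm{Bias}$, $\Delta$ and $J$ replaced by their negatives.*

*(c) Let $\tau>1$, $b_1<a_1$ and $b_0<a_0$. The quadratic equation*
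$$(A+1)s=\big((B+1)s+a_1-b_1\big)\big(\tau-(\tau-1)s\big)$$
*has a unique root $s_+\in(0,1)$. Case (i) holds exactly for $s\ge s_+$, and case (ii) holds on a nonempty open interval ending at $s_+$. If $B=0$, put*
$$s_-=E[q(r')],\qquad r'\sim\mathrm{Beta}(a_1+1,a_0+1).$$
*Then $s_-<s_+$, case (ii) holds exactly for $s_-<s<s_+$, and case (iii) holds exactly for $s\le s_-$.*

**No differential sampling $(\tau=1)$.** Here $h=s$ and $X\sim\mathrm{Beta}(A,n)$. Formula (2) becomes $\Delta(s)/(A+n)$, as in Theorem 3.1. Thus $X$ generalizes the usual shrinkage weight $A/(A+n)$.

**Undersampling $(\tau>1)$.** The standard correction removes the term $s-h$ and leaves the rest of (2). In case (i) the corrected score is still too high at every finite evidence, and in case (iii) it is too low. Part (c) shows that with weak model priors, monotonicity in uncertainty fails at some scores for every $\tau>1$.

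**Evaluating the bias.** The moments in (2) are not elementary in general. The following approximation is elementary, uniform in the score, and exact at $\tau=1$.

**Proposition 3.3.** *Let $T=\max(\tau,1/\tau)$ and $t=n/(n+A+1)$. Let $\hat m$ be the root in $(0,1)$ of*
$$(A+t)\hat m+(n-t)\,q(\hat m)=a_1+k_1,$$
*an equation of degree at most two once the denominator is cleared. Then*
$$|\operatorname{logit}m-\operatorname{logit}\hat m|\le\frac{(T-1)^2(A+1)}{(n+A+1)^2}.$$

**Example.** Take a uniform true prior, $B=0$ and $\tau=2$. Then $s_-=24\log2-16\approx0.636$ and $s_+=\sqrt3-1\approx0.732$. At $s=2/3$, the corrected score and the prior mean both equal $1/2$. Yet (2) gives
$$m=\tfrac12+\tfrac1{12}E[X(1-X)],$$
which exceeds $1/2$ for all $n>0$ and tends to $1/2$ as $n\to0$ and as $n\to\infty$. For two positives among three samples, direct integration gives $m=(25-36\log2)/(16\log2-11)\approx0.517$, while $\hat m\approx0.518$.

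## 4 Shape of the 2-D Decision Boundary

Consider maximizing recall subject to a precision bound over a population of pairs $(s,n)$. By the Neyman–Pearson argument, any rule can be replaced by a threshold on $m(s,n)$, randomized on ties, that accepts the same mass and has no smaller precision or recall. The optimal boundaries are therefore level curves of $m$.

For $y\in(0,1)$, let $I_y$ be the set of $n>0$ at which the attainable scores give values of $m$ on both sides of $y$.

**Theorem 4.1.** *The set $I_y$ is an open half-line. On it there is a smooth function $\sigma_y$ such that $m(s,n)\ge y$ if and only if $s\ge\sigma_y(n)$.*

*If $\tau>1$, then $\sigma_y$ is either strictly monotone, or strictly decreasing and then strictly increasing. The second shape occurs if and only if $y=\max_{n>n_0(s)}m(s,n)$ for a score $s$ in case (ii) of Theorem 3.2. If $\tau<1$, then $\sigma_y$ is strictly monotone or has a single peak.*

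The proof is in Appendix B. Under undersampling, a family of thresholds that are monotone in $1/n$ can thus miss the optimal curve, while allowing one valley always suffices.

## 5 Multi-Class Estimation Bias

Let the class probabilities be $r\sim\mathrm{Dirichlet}(a_1,\dots,a_M)$, and let class $j$ be sampled at relative rate $\tau_j>0$. With counts $k_j$ and model prior $b_j\ge0$, the scores are $s_j=(k_j+b_j)/(n+B)$. As before, $A$, $B$ and $n$ denote the totals. The posterior is proportional to
$$\prod_j r_j^{a_j+k_j-1}\Big(\sum_j\tau_jr_j\Big)^{-n}. \tag{3}$$
Fix a score vector with positive entries. For $n>\max_j b_j/s_j-B$, let $m_i(n)$ be the posterior mean of $r_i$. The bias of class $i$ is $s_i-m_i(n)$.

**Theorem 5.1.** *Suppose the rates take $D\ge2$ distinct values. As $n$ varies, the bias of class $i$ takes each value at most $2D-1$ times. If no other class has rate $\tau_i$, it takes each value at most $2D-2$ times. Both bounds are attained for every $D\ge2$.*

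The proof is in Appendix C. In particular, under differential sampling there is no score and no choice of model prior for which the bias is constant in uncertainty. At $\tau=1$, by contrast, matching the two priors removes the bias altogether.

## 6 Conclusion

We determined how estimation bias depends on uncertainty at every sampling rate in the model of Arora et al. With two classes, the bias and the optimal boundary each turn at most once. With more classes, the oscillation is governed by the number of distinct sampling rates. These results concern population quantities under Beta or Dirichlet priors, and we have not tested them on trained networks. Natural next steps are (a) fitting valley-shaped boundaries on hold-out data and (b) identifying other priors for which a single turn persists.

## Appendix A Estimation Bias: Proofs

We use repeatedly that two strictly increasing functions of a non-degenerate random variable have positive covariance.

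### A.1 A Representation at Fixed Score

We work in the setting of Section 5. The binary model is the case of two classes, labelled $1$ and $0$, with $(\tau_1,\tau_0)=(\tau,1)$ and $(s_1,s_0)=(s,1-s)$.

Put $e_j=a_j-b_j+Bs_j$. These numbers may be negative. They do not depend on $n$, they sum to $A$, and
$$c_j:=a_j+k_j=e_j+ns_j.$$
For $u>0$ define
$$w(u)=u^{A-1}\prod_j(u+\tau_j)^{-e_j},\qquad L(u)=\sum_js_j\log(u+\tau_j),$$
$$x_j(u)=\frac u{u+\tau_j},\qquad \rho_i(u)=\frac{s_ix_i}{\sum_js_jx_j}.$$

The function $L$ is strictly increasing. The function $we^{-nL}$ has order $u^{A-1}$ at $0$ and order $u^{-1-n}$ at $\infty$. So for **every** $n>0$ it normalizes to a density $\pi_n$ under which $L$ has all moments. Write $E_n$ for expectation with $U\sim\pi_n$. For bounded $f$, differentiation under the integral gives
$$\frac{d}{dn}E_nf=-\mathrm{Cov}_n(f,L),\qquad \frac{d^2}{dn^2}E_nf=E_n\big[(f-E_nf)(L-E_nL)^2\big]. \tag{4}$$

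**Lemma A.1.** *We have $A\,m_i(n)=E_n[G_i(U)]$, where*
$$G_i(u)=e_ix_i+\rho_i\sum_je_j(1-x_j)+u\rho_i'(u)$$
*is a rational function, bounded on $(0,\infty)$, that does not depend on $n$.*

*Proof.* We use two classical integrals, valid for $z>0$ and $y_j>0$:
$$z^{-n}=\frac{\Gamma(A+n)}{\Gamma(A)\Gamma(n)}\int_0^\infty\frac{u^{A-1}\,du}{(u+z)^{A+n}},$$
$$\int\frac{\prod_jr_j^{c_j-1}\,dr}{(\sum_jy_jr_j)^{A+n}}=\frac{\prod_j\Gamma(c_j)}{\Gamma(A+n)}\prod_jy_j^{-c_j}.$$
The second is over the simplex and uses $\sum_jc_j=A+n$. Taking $z=\sum_j\tau_jr_j$ and $y_j=u+\tau_j$, Tonelli's theorem shows that the integral of (3) equals
$$\frac{\prod_j\Gamma(c_j)}{\Gamma(A)\Gamma(n)}\int_0^\infty u^{A-1}\prod_j(u+\tau_j)^{-c_j}\,du .$$
Multiplying (3) by $r_i$ replaces $(c_i,A)$ by $(c_i+1,A+1)$. Dividing the two integrals gives
$$A\,m_i=(e_i+ns_i)\,E_n[x_i]. \tag{5}$$

We now remove the factor $n$. We have $(u\pi_n)'=(A-\sum_jc_jx_j)\pi_n$, and $u\pi_n$ vanishes at $0$ and $\infty$. The function $\rho_i$ is rational with values in $(0,1)$ on $(0,\infty)$, so $u\rho_i'$ is also bounded there. Integrating $(\rho_i\,u\pi_n)'$ gives
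$$E_n\Big[U\rho_i'+\rho_i\Big(A-\sum_je_jx_j\Big)\Big]=n\,E_n\Big[\rho_i\sum_js_jx_j\Big]=ns_i\,E_n[x_i].$$
Substitute this into (5) and use $A=\sum_je_j$. ∎

In the binary model, let $X=U/(U+p)$ and define, for all $n>0$,
$$P(x)=\Delta(s)\,x+(s-h)x^2,\qquad \Phi(n)=E_n[P(X)].$$
Note that $s-h$ has the sign of $\tau-1$.

**Lemma A.2.** *Let $\tau\ne1$. At any zero of $\Phi'$, the second derivative $\Phi''$ is nonzero and has the sign of $\tau-1$. Hence, for $\tau>1$, $\Phi'$ has at most one zero, and it changes sign there from negative to positive.*

*Proof.* Suppose $\Phi'(n)=0$ and put $g=P(X)-\Phi(n)$. By (4), $E_n[g]=E_n[gL]=0$. Regard $L$ as a strictly increasing function of $X\in(0,1)$.

If the quadratic $g$ had no sign change in $(0,1)$, then $E_n[g]\ne0$. If it had exactly one, at a point where $L=L_1$, then $E_n[g(L-L_1)]\ne0$. So $g=(s-h)(X-z_1)(X-z_2)$ with $0<z_1<z_2<1$.

Let $L_1,L_2$ be the values of $L$ at $z_1,z_2$. By (4) and the two orthogonality relations,
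$$\Phi''(n)=E_n[g\,(L-L_1)(L-L_2)]=(s-h)\,E_n\Big[\prod_{l=1,2}(X-z_l)(L-L_l)\Big].$$
The last expectation is positive. Finally, $\Phi'$ cannot have two zeros if it crosses zero in the same direction at every zero. ∎

**Lemma A.3.** *As $n\to\infty$, $nE_n[X]\to A\tau/p^2$ and $E_n[X^2]=O(n^{-2})$.*

*Proof.* The density of $V=nU$ is proportional to
$$v^{A-1}\,\kappa(v/n)\Big(1+\frac v{n\tau}\Big)^{-ns}\Big(1+\frac vn\Big)^{-n(1-s)},$$
where $\kappa(u)=(1+u/\tau)^{-e_1}(1+u)^{-e_0}$. The function $\kappa$ is bounded because $e_1+e_0>0$.

The displayed function converges pointwise to $v^{A-1}e^{-vp/\tau}$. Since $(1+z/n)^{-n}$ decreases in $n$ for $z>0$, it is bounded for all $n\ge A+3$ by a constant times $v^{A-1}(1+v)^{-A-3}$. Also $nX=V/(p+V/n)\le V/p$. By dominated convergence, the first two moments of $nX$ tend to those of $V_\infty/p$, where $V_\infty$ is Gamma distributed with shape $A$ and rate $p/\tau$. ∎

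### A.2 Proof of Theorem 3.2

*Part a.* Write $X=u/(u+p)$. In the binary model,
$$\rho_1=\frac{s(u+1)}{u+p}=h+(s-h)X,\qquad u\rho_1'=(s-h)X(1-X).$$
The coefficients of $e_0$ and $e_1$ in $G_1$ are, respectively,
$$\rho_1(1-x_0)=\frac s{u+p}=h(1-X),$$
$$x_1+\rho_1(1-x_1)=1-\frac{\tau(1-s)}{u+p}=X+h(1-X).$$
Since $e_1+e_0=A$ and $\Delta=(A+1)h-s-e_1$,
$$G_1=e_1X+Ah(1-X)+(s-h)X(1-X)=Ah-P(X).$$
Lemma A.1 now gives
$$m(s,n)=h-\Phi(n)/A\qquad(n>n_0), \tag{6}$$
which is (2). By (4), the expectation of any bounded increasing function of $X$ is non-increasing in $n$. The expansion follows from Lemma A.3.

*Part b.* Let $\tau>1$, and put $\ell_s=s\log q+(1-s)\log(1-q)$. At a fixed score, $\partial_nk_1=s$ and $\partial_nk_0=1-s$, so (1) gives
$$\partial_nm=\mathrm{Cov}_Q(r,\ell_s).$$
Both logarithms are integrable under the prior. By dominated convergence, this covariance is continuous in $(s,k_1,k_0)$ for $k_1,k_0\ge0$. Hence $J$ is continuous, and by (6),
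$$\Phi'(n)\to-A\,J(s)\quad\text{as }n\downarrow n_0. \tag{7}$$

We first compute $J$ for $B=0$. Then $n_0=0$, and the covariance is taken under the prior density $f$. This density satisfies $(r(1-r)f)'=(a_1-Ar)f$, and $r(1-r)\ell_s'(r)=s-q(r)$. Integration by parts gives
$$J(s)=\frac1A\,E_f\big[r(1-r)(s-q(r))\big]=\frac{E_f[r(1-r)]}{A}\,(s-s_-). \tag{8}$$
We now return to general $B$ and treat the three cases.

*Suppose $\Delta\ge0$.* Then $P$ is strictly increasing on $(0,1)$, so $\Phi'<0$ by (4). This gives the conclusion of (i).

*Suppose $\Delta<0<J$.* By Lemma A.3, $\Phi(n)$ is negative for large $n$ and tends to $0$. So $\Phi'>0$ at arbitrarily large $n$. By (7), $\Phi'<0$ just above $n_0$. Lemma A.2 gives the conclusion of (ii).

*Suppose $J\le0$.* We show that $\Phi'>0$ on $(n_0,\infty)$, which is the conclusion of (iii).

- If $J<0$, this follows from (7) and Lemma A.2.
- If $J=0$ and $n_0>0$, then $n_0$ is the unique zero of $\Phi'$, and Lemma A.2 applies again.
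- If $J=0$ and $n_0=0$, then $b_1=sB$, so $k_1=sn$ and $k_0=(1-s)n$. Thus $m(s,\cdot)$ and $J(s)$ are the same as for $B=0$, and we may assume $B=0$. By (8), $J(s')<0$ for all $s'<s$, so $m(s',\cdot)$ is decreasing. Letting $s'\uparrow s$ shows that $m(s,\cdot)$ is non-increasing, that is, $\Phi'\ge0$ on $(0,\infty)$. By Lemma A.2, $\Phi'$ then has no zero.

The three conditions are exhaustive. Condition (ii) excludes the other two by definition, and (i) and (iii) exclude each other because their conclusions conflict.

Exchanging the classes replaces $\tau$ by $1/\tau$ and negates $\mathrm{Bias}$, $\Delta$ and $J$. This gives the statement for $\tau<1$.

*Part c.* For $\tau>1$, the function $h(s)=s/(\tau-(\tau-1)s)$ is strictly convex on $[0,1]$, and so is $\Delta$. Moreover, $\Delta(0)=b_1-a_1<0$ and $\Delta(1)=a_0-b_0>0$. Hence $\Delta$ has a unique zero $s_+$, and $\Delta(s)\ge0$ exactly for $s\ge s_+$. Multiplying $\Delta(s)=0$ by $p$ gives the stated quadratic.

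By the exclusivity in part (b), $J(s_+)>0$. By continuity, $\Delta<0<J$ on an interval ending at $s_+$. For $B=0$, the remaining claims follow from (8). ∎

### A.3 Entropy as the Measure of Uncertainty

Let $N=n+B$ and $\alpha_c=k_c+b_c=s_cN$, and let $H$ be the differential entropy of $\mathrm{Beta}(\alpha_1,\alpha_0)$. With $\psi$ the digamma function, differentiation at a fixed score gives
$$N\frac{dH}{dN}=\sum_c(\alpha_c-1)\big(N\psi'(N)-\alpha_c\psi'(\alpha_c)\big).$$
The function
$$x\psi'(x)=\int_0^\infty e^{-v}\frac{v/x}{1-e^{-v/x}}\,dv$$
is strictly decreasing. If $b_1,b_0\ge1$ and $n>n_0$, then $1<\alpha_c<N$, so $H$ strictly increases with $1/n$. The trends in Theorem 3.2 then also hold with entropy as the measure of uncertainty.

### A.4 Proof of Proposition 3.3

Put $\theta=\tau-1$, $c=a_1+k_1$, $v=\mathrm{Var}_Q(r)$ and $C=\mathrm{Cov}_Q(r,q(r))>0$. From (1),
$$(r(1-r)Q)'=(c-Ar-nq(r))\,Q.$$
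Integrating against $1$ and against $r-m$ gives
$$Am+nE[q]=c,\qquad m(1-m)=(A+1)v+nC. \tag{9}$$

Taking expectations in $q(r)(1+\theta r)=\tau r$ yields $q(m)-E[q]=\theta C/(1+\theta m)$. Also $q(m)-m=\theta m(1-m)/(1+\theta m)$. With $\delta=nC/(m(1-m))$, the first identity in (9) therefore becomes
$$(A+\delta)m+(n-\delta)q(m)=c.$$
Here $0<\delta\le n$, because $C\le E(r-m)_+\le E[r(1-m)]=m(1-m)$.

Since $q'\in[1/T,T]$, the ratio $\chi=C/v$ lies in $[1/T,T]$. By (9), $\delta=n\chi/(n\chi+A+1)$. Using $n\chi+A+1\ge\min(1,\chi)(n+A+1)$, we obtain
$$|\delta-t|=\frac{n(A+1)|\chi-1|}{(n\chi+A+1)(n+A+1)}\le\frac{(T-1)\,n(A+1)}{(n+A+1)^2}.$$

For $d\in[0,n]$, let $R(d)$ be the unique root in $(0,1)$ of $(A+d)R+(n-d)q(R)=c$. Then $R(\delta)=m$ and $R(t)=\hat m$. With $z=1+\theta R$, implicit differentiation gives
$$\big|(\operatorname{logit}R)'(d)\big|=\frac{|\theta|}{(A+d)z+(n-d)\tau/z}\le\frac{T-1}{A+n},$$
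since both $z$ and $\tau/z$ are at least $\min(1,\tau)$. Multiplying the last two bounds proves the claim. ∎

## Appendix B Decision Boundary: Proof of Theorem 4.1

At fixed $n$ and positive counts, (1) gives
$$\partial_sm=(n+B)\,\mathrm{Cov}_Q(r,\operatorname{logit}q(r))>0.$$
The extreme scores correspond to the likelihoods $(1-q)^n$ and $q^n$. Their posterior means are continuous in $n$ and, by the covariance inequality, strictly decreasing and strictly increasing, respectively. They tend to $0$ and $1$ because the prior has full support. Hence $I_y$ is an open half-line.

For $n\in I_y$, the equation $m(\sigma_y(n),n)=y$ has a unique solution, and both counts are positive there. By the implicit function theorem, $\sigma_y$ is smooth and $\sigma_y'=-\partial_nm/\partial_sm$. At a zero of $\sigma_y'$, differentiating again and using (6) at the score $s=\sigma_y(n)$ gives
$$\sigma_y''=-\frac{\partial_n^2m}{\partial_sm}=\frac{\Phi''(n)}{A\,\partial_sm}.$$
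By Lemma A.2, this is nonzero and has the sign of $\tau-1$. So $\sigma_y$ has at most one critical point, which is a minimum if $\tau>1$ and a maximum if $\tau<1$.

A critical point exists exactly when some $(s,n)$ with $n>n_0(s)$ satisfies $m=y$ and $\partial_nm=0$. For $\tau>1$, this means that $s$ is in case (ii) and $y$ is the maximum of $m(s,\cdot)$. ∎

## Appendix C Multi-Class Bias: Proofs

The first lemma is the classical variation-diminishing property of the exponential kernel (Karlin, 1968). We include the short proof.

**Lemma C.1.** *If $f$ is bounded and continuous with at most $Z$ zeros in $(0,\infty)$, then $n\mapsto E_n[f(U)]$ has at most $Z$ zeros in $(0,\infty)$.*

*Proof.* Let $u_1<\dots<u_d$, with $d\le Z$, be the sign changes of $f$. Suppose $E_nf=0$ at distinct points $\nu_0,\dots,\nu_d$. Choose a nonzero combination $F(z)=\sum_l\lambda_le^{-\nu_lz}$ that vanishes at $L(u_1),\dots,L(u_d)$.

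By Rolle's theorem, $F$ has at most $d$ real zeros counted with multiplicity. So $F\circ L$ changes sign exactly at $u_1,\dots,u_d$. Then $f\cdot(F\circ L)\,w$ has one strict sign outside a finite set. But its integral is zero, a contradiction. ∎

**Proof of Theorem 5.1.**

*Part 1: Upper bounds.* Let $\Pi(u)$ be the product of $u+t$ over the $D$ distinct rates $t$, and write
$$\sum_j\frac{s_j}{u+\tau_j}=\frac{N(u)}{\Pi(u)}.$$
The polynomial $N$ has degree $D-1\ge1$, and it vanishes neither at $0$ nor at any $-\tau_j$. We have
$$\rho_i=\frac{s_i}{N(u)}\cdot\frac{\Pi(u)}{u+\tau_i}.$$
For $\tau_j\ne\tau_i$, the zero of $\rho_i$ at $-\tau_j$ cancels the pole of $1-x_j=\tau_j/(u+\tau_j)$. Thus $(u+\tau_i)N^2G_i$ is a polynomial. Its degree is at most $2D-1$ because $G_i$ is bounded at infinity.

If the rate $\tau_i$ is not shared, then $\rho_i(-\tau_i)=1$, and the residue of $G_i$ at $-\tau_i$ is $-e_i\tau_i+e_i\tau_i=0$. In that case $N^2G_i$ is a polynomial of degree at most $2D-2$.

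At a root of $N$ of multiplicity $\mu$, the term $u\rho_i'$ has a pole of order $\mu+1$, while the other terms of $G_i$ have poles of order at most $\mu$. So $G_i$ is not constant. For every real $y$, the function $G_i-Ay$ therefore has at most $2D-1$ zeros, and at most $2D-2$ in the unshared case. Lemmas A.1 and C.1 give both bounds.

*Part 2: The bound $2D-2$ is attained.* Take $M=D$, $B=0$, $s_j=1/D$ and $\tau_j=K^j$. Take $a_j=Ah_j$, where $h_j=\tau_j^{-1}/\sum_l\tau_l^{-1}$. We will choose $K$ large and then $A$ large.

Here $e_j=a_j$, and $e_j\tau_j$ does not depend on $j$. It follows that $\rho_1\sum_je_j(1-x_j)=e_1(1-x_1)$. With $S=\sum_jx_j$, we get
$$G_1=Ah_1+g,\qquad g(u)=u\rho_1'=\frac{x_1}S\Big(\frac{\sum_jx_j^2}S-x_1\Big).$$
The function $g$ does not depend on $A$.

Consider the $2D-1$ points $u_l=K^{l/2}$ for $l=3,\dots,2D+1$, and let $K\to\infty$.

- For odd $l$, the vector $x(u_l)$ tends to a vector of zeros and ones with first entry $1$. So $g(u_l)\to0$.
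- For $l=2j$, it tends to a vector with $j-1$ ones, then $1/2$, then zeros. So $g(u_l)\to-(2j-1)^{-2}$.

Put $\eta=\frac12(2D-1)^{-2}$, and fix $K$ so large that the numbers $g(u_l)+\eta$ alternate in sign.

Next define
$$t_l=\frac{D\big(1-\sum_jh_jx_j(u_l)\big)}{S(u_l)}.$$
These numbers are positive and strictly decreasing in $l$. At $n=t_lA$, the density of $\log U$ is proportional to $e^{-A\varphi(z)}$, where
$$\varphi(z)=\sum_j(h_j+t_l/D)\log(e^z+\tau_j)-z.$$
This function is strictly convex and tends to $\infty$ at both ends. By the choice of $t_l$, its minimum is at $\log u_l$. Hence $U\to u_l$ in probability as $A\to\infty$. Since $g$ is bounded and continuous, Lemma A.1 gives
$$A\big(m_1(t_lA)-h_1\big)\to g(u_l).$$
For large $A$, the function $m_1(n)-h_1+\eta/A$ thus alternates in sign at $2D-1$ ordered points, so it has $2D-2$ zeros.

*Part 3: The bound $2D-1$ is attained.* In the construction of Part 2, split class $1$ into two classes of rate $\tau_1$. Give each the score $1/(2D)$, and give them the prior parameters $Ah_1/2+1$ and $Ah_1/2-1$, which are positive for large $A$.

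The law of $U$ is unchanged. For the first of the two new classes,
$$G=Ah_1/2+x_1+g/2.$$
Add the point $u_1=K^{1/2}$, at which $|g|\le x_1\to0$ as $K\to\infty$. At the other points $x_1\to1$. For large $K$, the function $x_1+g/2-1+\eta/2$ is therefore negative at $u_1$, positive at $u_3$, and alternating from there on. It alternates at $2D$ points in all. The concentration argument of Part 2 then gives a value that the bias takes $2D-1$ times. ∎
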